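# The Subgradient Projection Algorithm without Coercivity, and the Convergence of Its Iterates

Claude

*Autonomous unpublished manuscript*

Sreedharan's subgradient projection algorithm uses exact line searches to minimize the maximum of finitely many differentiable convex functions, under differentiable convex constraints with a Slater point. Its cluster points are known to be minimizers when the objective is coercive. We remove coercivity: on a closed feasible set, every infinite run either tends to infinity, or is bounded and clusters only at minimizers. We then consider data that are faithfully convex on $\mathbb R^d$, for instance real analytic. If the objective has one piece and a minimizer exists, the whole sequence converges to a minimizer. With several pieces, a bounded run converges unless it keeps jumping across the solution set, and it always converges if the steps are damped by a fixed factor. Maxima of two convex quadratics show that both the jumps and the escape to infinity occur, from open sets of starting points.

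## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$ be open and convex, and let $v_1,\dots,v_r,g_1,\dots,g_m:\Omega\to\mathbb R$ be convex and differentiable, hence of class $C^1$. Problem (P) is to minimize
$$v(x)=\max\{v_j(x)\mid 1\le j\le r\}$$
over
$$X=\{x\in\Omega\mid g_i(x)\le0,\ i=1,\dots,m\}.$$
Sreedharan [11] gave an algorithm for (P) with a strictly convex objective. In [12, Theorem 2.4] he dropped strict convexity and proved that every cluster point is a minimizer, provided that $v$ is coercive on $X$. This paper shows that coercivity can be dropped too, and gives conditions under which the whole sequence converges although the minimizer is not unique.

The difficulty is the exact line search. For other descent methods, convergence of the whole sequence is known under step rules that control $\sum|x_{k+1}-x_k|^2$. See Kiwiel [8], Burachik et al. [6], Iusem [7], and Böhm and Daniilidis [4]. The error bound approach of Luo and Tseng [9] and the Kurdyka–Łojasiewicz approach of Attouch, Bolte and Svaiter [1] also require a sufficient decrease inequality. An exact line search need not supply one. Indeed, Bolte and Pauwels [5, Section 5.3] constructed a smooth, coercive, convex function in the plane on which exact steepest descent does not converge. That method is the case $r=1$, $m=0$ of the present algorithm, so some hypothesis on the data is necessary.

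Our hypothesis is implied by Rockafellar's faithful convexity [10]. We need no growth condition, no Lipschitz condition on the gradients and no bound on the steps. We also find an obstruction that comes from nonsmoothness and is already present for the maximum of two quadratics.

Two familiar ideas enter the proofs. One is to treat separately the functions that are constant on a convex set, as in Ben-Israel, Ben-Tal and Zlobec [3]. The other is Fejér monotonicity with respect to a ball, for which see Bauschke and Borwein [2]. The estimate that takes the place of sufficient decrease is Lemma 3.5.

## 2. MAIN RESULTS

Throughout, $X$ is closed, and there are $a\in\Omega$ and $\bar\varepsilon>0$ with $g_i(a)<-\bar\varepsilon$ for all $i$. We allow $m=0$. For $x\in X$ and $\varepsilon\ge0$ put
$$J_\varepsilon(x)=\{j\mid v_j(x)\ge v(x)-\varepsilon\},\qquad I_\varepsilon(x)=\{i\mid g_i(x)\ge-\varepsilon\},$$
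$$K_\varepsilon(x)=\operatorname{conv}\{\nabla v_j(x)\mid j\in J_\varepsilon(x)\},\qquad C_\varepsilon(x)=\operatorname{cone}\{\nabla g_i(x)\mid i\in I_\varepsilon(x)\},$$
where $\operatorname{cone}\emptyset=\{0\}$. Let $y_\varepsilon(x)$ be the point of least norm in $K_\varepsilon(x)+C_\varepsilon(x)$.

We restate the algorithm of [11, 12] with a damping factor $\theta\in(0,1]$. The original method is the case $\theta=1$. The proofs depend only on the statement given here.

**2.1. ALGORITHM.**

*Step* 1. Choose $x_0\in X$. Set $k=0$ and $\varepsilon=\bar\varepsilon$.

*Step* 2. If $y_0(x_k)=0$, stop.

*Step* 3. While $|y_\varepsilon(x_k)|^2\le\varepsilon$, halve $\varepsilon$. Then set $\varepsilon_k=\varepsilon$, $s_k=y_\varepsilon(x_k)$, $J_k=J_\varepsilon(x_k)$ and $I_k=I_\varepsilon(x_k)$.

*Step* 4. Let $u_k=\sum_{i\in I_k}\mu_i\nabla g_i(x_k)$, where the $\mu_i\ge0$ minimize $\sum\mu_i$ subject to
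$$\nabla g_i(x_k)\cdot u_k\ge|\nabla g_i(x_k)|,\qquad i\in I_k.$$

*Step* 5. Set
$$\Delta_k=\max_{1\le j\le r}|\nabla v_j(x_k)|,\qquad \lambda_k=\frac{|s_k|^2}{2\Delta_k|u_k|+1},\qquad t_k=s_k+\lambda_ku_k.$$

*Step* 6. Let $\alpha_k$ be any minimizer of $v(x_k-\alpha t_k)$ on the interval
$$A_k=\{\alpha\ge0\mid x_k-\alpha t_k\in X,\ \ g_i(x_k-\alpha t_k)\le g_i(x_k)\ \ \forall i\in I_k\}.$$

*Step* 7. Set $\beta_k=\theta\alpha_k$ and $x_{k+1}=x_k-\beta_kt_k$. Increase $k$ by one and go to Step 2.

The proofs remain valid if $A_k$ is replaced by the interval of all feasible steps. Without coercivity, the minimum in Step 6 need not be attained. By an *infinite run* we mean a sequence $(x_k)$ for which it is always attained and the algorithm never stops.

**2.2. THEOREM.** *If Algorithm 2.1 stops, its last point is a minimizer of* (P). *For an infinite run, exactly one of the following holds:*

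(a) *$(x_k)$ is bounded, $v(x_k)\to\min_Xv$, and every cluster point is a minimizer;*

(b) *$|x_k|\to\infty$.*

*In particular, every cluster point is a minimizer, whether or not $v$ is coercive.*

Coercivity excludes (b), so this contains Theorem 2.4 of [12]. In case (b) we make no assertion about $\lim v(x_k)$.

For the remaining theorems, $\Omega=\mathbb R^d$ and the set $X^*$ of minimizers is nonempty. Let $L$ be the subspace parallel to the affine hull of $X^*$. Call one of the functions $v_j,g_i$ *flat* if it is constant on $X^*$. We use two conditions.

(F) *The gradient of each flat function is orthogonal to $L$ at every point of $\mathbb R^d$.*

(C) *Each $v_j$ is constant on every segment of $\mathbb R^d$ on which $v$ is constant.*

A convex function on $\mathbb R^d$ is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line containing that segment. All real analytic convex functions on $\mathbb R^d$ are faithfully convex. So are all functions $f(Ax)+b\cdot x$ with $f$ strictly convex.

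Condition (F) holds if all $v_j,g_i$ are faithfully convex. Indeed, for $e\in L$, a flat function $\varphi$ is then constant on a line with direction $e$. The gradient inequality forces $\nabla\varphi(x)\cdot e=0$ for every $x$.

**2.3. THEOREM.** *Let $\Omega=\mathbb R^d$ and $X^*\ne\emptyset$, and assume* (F) *and* (C). *Then the minimum in Step 6 is always attained. For every $\theta\in(0,1]$, the algorithm either stops at a minimizer or generates a sequence converging to a minimizer.*

**2.4. COROLLARY.** *Let $\Omega=\mathbb R^d$ and $X^*\ne\emptyset$, and let the $g_i$ be faithfully convex. The conclusions of Theorem 2.3 hold in each of these cases:*

(a) *$r=1$ and $v$ is faithfully convex;*

(b) *$v_j(x)=f_j(Ax)$, where $A:\mathbb R^d\to\mathbb R^n$ is linear, the $f_j$ are convex and differentiable on $\mathbb R^n$, and $\max_jf_j$ is strictly convex.*

*Proof.* In (a), condition (C) is trivial. In (b), $A$ is constant on any segment on which $v$ is constant. This gives (C) and $L\subset\ker A$, so each $\nabla v_j$ is orthogonal to $L$. In both cases (F) follows from the observation above. ∎

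Every solvable problem with faithfully convex data can be put in the form (a): minimize a new variable $\tau$ subject to $v_j(x)-\tau\le0$ and $g_i(x)\le0$.

The next theorem describes what can happen without (C). Let $\rho$ be the supremum of the radii of the balls of $\operatorname{aff}X^*$ contained in $X^*$.

**2.5. THEOREM.** *Let $\Omega=\mathbb R^d$ and assume* (F). *If an infinite run is bounded and does not converge, then all of the following hold:*

(a) *$\limsup|x_{k+1}-x_k|\ge2\rho>0$;*

(b) *at each cluster point $p$, some nonflat $v_j$ satisfies $v_j(p)=v(p)$, so that $p$ lies on the relative boundary of $X^*$;*

(c) *$\theta=1$.*

Thus, for a coercive problem with faithfully convex data, any fixed damping makes the whole sequence converge. The undamped sequence converges if and only if its steps tend to zero.

**2.6. THEOREM.** *Let $\theta=1$, $m=0$ and $r=2$. Each of the following occurs for suitable convex quadratics $v_1,v_2$, for every $\bar\varepsilon>0$ and all $x_0$ in a nonempty open set, with a unique minimizer in every line search.*

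(a) *$d=3$, $v$ is coercive, and $(x_k)$ has exactly two cluster points. Moreover, $\limsup|x_{k+1}-x_k|=2\rho$.*

(b) *$d=4$, $X^*\ne\emptyset$, and $|x_k|\to\infty$.*

So alternative (b) of Theorem 2.2 occurs even for solvable problems, and the constant $2\rho$ is sharp. Also, (C) cannot be omitted from Theorem 2.3. The example in [5] shows that (F) cannot be omitted from it either.

## 3. THE LEMMAS

Since $v$ is convex and $\beta_k\le\alpha_k$, the function $v$ is nonincreasing along the segment from $x_k$ to $x_{k+1}$. Hence all iterates lie in the closed convex set
$$S_0=\{x\in X\mid v(x)\le v(x_0)\}.$$
Note also that $t_k\in K_{\varepsilon_k}(x_k)+C_{\varepsilon_k}(x_k)$.

**3.1. LEMMA.** *If $y_0(x_k)=0$, then $x_k$ is a minimizer. Otherwise Steps 3 and 4 can be carried out, and for $j\in J_k$, $i\in I_k$,*
$$\nabla v_j(x_k)\cdot s_k\ge|s_k|^2,\qquad \nabla g_i(x_k)\cdot s_k\ge0. \tag{3.1.1}$$
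*Equality holds for every gradient having a positive coefficient in a representation of $s_k$ as a point of $K_{\varepsilon_k}(x_k)+C_{\varepsilon_k}(x_k)$. Moreover,*
$$\lambda_k|u_k|\le\frac{|s_k|^2}{2\Delta_k},\qquad |t_k|\le\tfrac32|s_k|\le\tfrac32\Delta_k, \tag{3.1.2}$$
$$\nabla v_j(x_k)\cdot t_k\ge\tfrac12|s_k|^2,\qquad \nabla g_i(x_k)\cdot t_k\ge\lambda_k|\nabla g_i(x_k)|. \tag{3.1.3}$$
*If $(x_k)$ is bounded, then $(u_k)$ is bounded, and the numbers $|\nabla g_i(x_k)|$, $i\in I_k$, are bounded away from zero.*

*Proof.* By the gradient inequality, $y_0(x_k)\cdot(z-x_k)\le v(z)-v(x_k)$ for $z\in X$. This proves the first assertion. Step 3 ends because $y_\varepsilon(x_k)=y_0(x_k)$ for small $\varepsilon$.

Suppose $I_k\ne\emptyset$, and put $\gamma=-\max_ig_i(a)-\bar\varepsilon>0$. For $i\in I_k$,
$$\nabla g_i(x_k)\cdot(x_k-a)\ge g_i(x_k)-g_i(a)\ge\gamma.$$
So every point in the convex hull of these gradients has norm at least $\gamma/|x_k-a|$. Let $n$ be the point of least norm in that hull, and let $G$ be the largest norm of these gradients. Since $\nabla g_i(x_k)\cdot n\ge|n|^2$, the vector $Gn/|n|^2$ is feasible in Step 4. The linear program therefore has a solution, with $\sum\mu_i\le G|x_k-a|^2/\gamma^2$. This also proves the last assertion.

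The nearest point inequality gives (3.1.1). Taking the inner product of a representation of $s_k$ with $s_k$ gives the equality cases. Since $0<|s_k|\le\Delta_k$, Step 5 gives (3.1.2). Finally, (3.1.3) follows from (3.1.1), (3.1.2) and Step 4. ∎

In the remaining lemmas, $(x_k)$ denotes an infinite run.

**3.2. LEMMA.** *Suppose that $(v(x_k))$ is bounded below, and that the $\nabla v_j$ are bounded and uniformly continuous on $\operatorname{conv}\{x_0,x_1,\dots\}$. Then $\varepsilon_k\to0$.*

*Proof.* Otherwise $\varepsilon_k=\varepsilon>0$ and $|s_k|^2>\varepsilon$ for all large $k$. By (3.1.2), $(t_k)$ is bounded. There is $\beta^\circ>0$ such that, for all large $k$,
$$v(x_k-\beta t_k)\le v(x_k)-\beta\varepsilon/4,\qquad 0\le\beta\le\min(\beta^\circ,\beta_k). \tag{3.2.1}$$
Indeed, for $j\in J_k$, (3.1.3) and uniform continuity keep the derivative of $v_j(x_k-\beta t_k)$ below $-\varepsilon/4$. For $j\notin J_k$, this function starts below $v(x_k)-\varepsilon$ and has bounded derivative.

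It follows that $\sum\min(\beta^\circ,\beta_k)<\infty$, and so $\sum\beta_k<\infty$. Hence $x_k\to\bar x\in X$ and $\alpha_kt_k\to0$.

By Lemma 3.1, $\lambda_k$ and the numbers $\nabla g_i(x_k)\cdot t_k$, $i\in I_k$, are now bounded away from zero. All gradients are uniformly continuous on a ball about $\bar x$ in $\Omega$. So there is $\alpha'>0$ with the following properties for all large $k$:

- $g_i(x_k-\alpha t_k)$ decreases on $[0,\alpha']$ if $i\in I_k$, and stays negative there if $i\notin I_k$;
- $v(x_k-\alpha't_k)\le v(x_k)-\alpha'\varepsilon/4$, by the argument for (3.2.1).

Thus $\alpha'\in A_k$, and $v(x_k-\alpha_kt_k)\le v(x_k)-\alpha'\varepsilon/4$. This is impossible, since $x_k$ and $x_k-\alpha_kt_k$ both tend to $\bar x$. ∎

**3.3. LEMMA.** *Suppose that $\varepsilon_k\to0$, and that either $(x_k)$ is bounded or $\beta_k|s_k|^2\to0$. Then $v(x_k)\to\inf_Xv$.*

*Proof.* Suppose $v_\infty=\lim v(x_k)>\inf_Xv$. Take a feasible point of value below $v_\infty$ and move it slightly toward $a$. This gives $y\in X$ and $\delta>0$ with $v(y)\le v_\infty-2\delta$ and $g_i(y)\le-2\delta$ for all $i$. By the gradient inequality,
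$$w\cdot(x_k-y)\ge\delta\qquad\text{if }\varepsilon\le\delta\text{ and }w\in K_\varepsilon(x_k)+C_\varepsilon(x_k). \tag{3.3.1}$$
Since $\varepsilon_k\to0$, arbitrarily small values of $\varepsilon$ are halved in Step 3. At such a halving, $|y_\varepsilon(x_k)|\le\sqrt\varepsilon$, and (3.3.1) gives $|x_k-y|\ge\delta/\sqrt\varepsilon$. So $(x_k)$ is unbounded.

On the other hand, (3.3.1) and (3.1.2) give, for large $k$,
$$|x_{k+1}-y|^2\le|x_k-y|^2-\beta_k\left(2\delta-\tfrac94\beta_k|s_k|^2\right).$$
Hence $(x_k)$ is bounded under either hypothesis, a contradiction. ∎

For the rest of this section, let $\Omega=\mathbb R^d$ and $X^*\neq\emptyset$, and assume (F). After a translation and subtraction of a constant, we may suppose that $\min_Xv=0$ and $0\in\operatorname{ri}X^*$, where ri denotes relative interior. Then $X^*\subset L$, and $X^*$ is the set on which all $v_j,g_i$ are nonpositive.

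Let $P$ and $Q$ be the orthogonal projections onto $L$ and $L^\perp$. A flat function $\varphi$ satisfies $\varphi(x)=\varphi(Qx)$ and $\nabla\varphi(x)=\nabla\varphi(Qx)$. A nonflat function is negative on $\operatorname{ri}X^*$, because a convex function that attains its maximum over a convex set at a relative interior point is constant on that set.

**3.4. LEMMA.** *The set $QS_0$ is bounded. If $v(x_k)\to0$, then $Qx_k\to0$.*

*Proof.* We may assume $L\ne\mathbb R^d$. Let $\eta>0$ be so small that all nonflat functions are negative on the closed ball of radius $\eta$ about $0$. A point $z\in L^\perp$ with $|z|=\eta$ is not in $X^*$, so some flat function is positive at $z$.

Let $\psi$ be the maximum of the flat functions. By compactness, $\psi\ge c\eta$ on this sphere for some $c=c(\eta)>0$. Since $\psi$ is convex and $\psi(0)\le0$, we have $\psi(z)\ge c|z|$ for $z\in L^\perp$ with $|z|\ge\eta$.

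For $x\in X$ we have $\psi(Qx)=\psi(x)\le v(x)$. Therefore $|Qx|\le\max\{\eta,v(x)/c\}$. As $\eta$ can be arbitrarily small, both assertions follow. ∎

Call $v_j$, $j\in J_k$, and $g_i$, $i\in I_k$, the functions *binding at iteration $k$*. Each satisfies $\varphi(x_k)\ge-\varepsilon_k$. Fix representations
$$s_k=\sum_\varphi\sigma_\varphi\nabla\varphi(x_k),\qquad \lambda_ku_k=\sum_\varphi\nu_\varphi\nabla\varphi(x_k)$$
as in Steps 3 and 4. The coefficients depend on $k$, are nonnegative, and vanish for functions that are not binding. Let $\sum'$ denote summation over the nonflat functions, and put
$$h_k=P(x_{k+1}-x_k)=-\beta_k{\sum}'(\sigma_\varphi+\nu_\varphi)P\nabla\varphi(x_k),$$
$$W_k=\beta_k{\sum}'(\sigma_\varphi+\nu_\varphi)\bigl(1+|\nabla\varphi(x_k)|\bigr).$$
Clearly $|h_k|\le W_k$. For $y\in L$ we have the identity
$$|Px_{k+1}-y|^2=|Px_k-y|^2-2h_k\cdot(y-x_k)+|h_k|^2. \tag{3.4.1}$$
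Finally, let $E$ be the set of iterations at which no flat $v_j$ is binding.

The next lemma bounds the last two terms of (3.4.1) in terms of the same quantity $W_k$.

**3.5. LEMMA.** *Suppose $v(x_k)\to0$ and $\varepsilon_k\to0$. For each compact $B\subset\operatorname{ri}X^*$ there is $c>0$ such that, for all large $k$,*
$$h_k\cdot(y-x_k)\ge cW_k,\qquad\forall y\in B. \tag{3.5.1}$$
*There is also a sequence $\delta_k\to0$ such that*
$$|h_k|^2\le\delta_kW_k,\qquad\forall k\notin E. \tag{3.5.2}$$

*Proof.* Choose $c>0$ so that every nonflat function is at most $-2c$ at all points within distance $2c$ of $B$. By Lemma 3.4, for large $k$ we have $|Qx_k|\le c$ and $\varepsilon_k\le c$.

Let $\varphi$ be nonflat and binding, and put $n=\nabla\varphi(x_k)$. Choose a unit vector $e$ with $n\cdot e=|n|$. For $y\in B$, the point $y'=y+Qx_k+ce$ is within $2c$ of $B$. Hence
$$n\cdot(x_k-y')\ge\varphi(x_k)-\varphi(y')\ge c.$$
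Since $x_k-y'=P(x_k-y)-ce$, this says that
$$Pn\cdot(x_k-y)\ge c(1+|n|).$$
Multiplying by $\beta_k(\sigma_\varphi+\nu_\varphi)$ and summing gives (3.5.1).

Now let $k\notin E$, and omit the subscript $k$ from $s,t,u,\lambda,\Delta$. By Lemma 3.4, the gradients of the flat functions are bounded on $S_0$, say by $G$. Take a flat $v_j$ with $j\in J_k$. By (3.1.3) and (F),
$$\tfrac12|s|^2\le\nabla v_j(x_k)\cdot Qt\le\min(G,\Delta)\,|Qt|.$$
Together with (3.1.2) and $s=t-\lambda u$, this yields
$$|s|^2\le2G|Qt|,\qquad \lambda|u|\le|Qt|,\qquad |Qs|\le2|Qt|. \tag{3.5.3}$$

Put
$$w={\sum}'\sigma_\varphi\nabla\varphi(x_k),$$
$$N_s={\sum}'\sigma_\varphi(1+|\nabla\varphi(x_k)|),\qquad N_u={\sum}'\nu_\varphi(1+|\nabla\varphi(x_k)|).$$
Then $Pw=Ps$, $|w|\le N_s$ and $\lambda|Pu|\le N_u$. By the equality cases of (3.1.1), $\nabla\varphi(x_k)\cdot s$ is $|s|^2$ or $0$ whenever $\sigma_\varphi>0$. So $w\cdot s\le N_s|s|^2$. Using (3.5.3), we obtain
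$$|Ps|^2=w\cdot s-w\cdot Qs\le(2G+2)N_s|Qt|,\qquad \lambda^2|Pu|^2\le N_u|Qt|.$$
Consequently
$$|Pt|^2\le2|Ps|^2+2\lambda^2|Pu|^2\le(4G+4)(N_s+N_u)|Qt|.$$
Multiplication by $\beta_k^2$ gives (3.5.2) with $\delta_k=(4G+4)|Qx_{k+1}-Qx_k|$. This tends to zero by Lemma 3.4. ∎

**3.6. LEMMA.** *Suppose $v(x_k)\to0$ and $\varepsilon_k\to0$. If $L=\{0\}$, or $E$ is finite, or $\limsup_{k\in E}|h_k|<2\rho$, then $(x_k)$ converges to a minimizer.*

*Proof.* By Lemma 3.4 it suffices to show that $(Px_k)$ converges. We may assume $L\ne\{0\}$, so that $\rho>0$. Choose $\rho'\in(0,\rho)$ with $|h_k|\le2\rho'$ for all large $k\in E$. Let $B\subset\operatorname{ri}X^*$ be a closed ball of $L$ with radius $\rho'$ and center $y$.

Apply (3.5.1) to the point $y-\rho'h_k/|h_k|$, or to $y$ if $h_k=0$. This gives
$$h_k\cdot(y-x_k)\ge\rho'|h_k|+cW_k.$$
For large $k$, we have $|h_k|^2\le2\rho'|h_k|$ if $k\in E$, and $|h_k|^2\le cW_k$ if $k\notin E$. In both cases (3.4.1) yields
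$$|Px_{k+1}-y|^2\le|Px_k-y|^2-cW_k.$$
Hence $\sum|h_k|\le\sum W_k<\infty$, and $(Px_k)$ converges. ∎

**3.7. LEMMA.** *Suppose $v(x_k)\to0$ and $\varepsilon_k\to0$, and that $(x_k)$ is bounded but not convergent. Let $U$ be a neighborhood of a cluster point $p$. Then there is a subsequence of indices $k\in E$ along which $x_k\to p'\in U$ and $x_{k+1}\to q\ne p'$.*

*Proof.* Since $Qx_k\to0$, we can choose $\eta>0$ so that $|Px_k-p|>2\eta$ infinitely often and $U$ contains the closed ball of radius $2\eta$ about $p$. Take $y\in\operatorname{ri}X^*$ with $|y-p|<\eta$. Then $|Px_k-y|$ is infinitely often smaller than $\eta$ and infinitely often larger. So, for infinitely many $k$,
$$|Px_k-y|\le\eta<|Px_{k+1}-y|.$$
For large $k$ of this kind, (3.4.1) and (3.5.1) with $B=\{y\}$ give
$$|h_k|^2>2cW_k\ge2c|h_k|.$$
Thus $|h_k|>2c$, and (3.5.2) shows that these indices eventually belong to $E$. Passing to a subsequence on which $x_k$ and $x_{k+1}$ converge proves the lemma. ∎

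## 4. PROOFS OF THE CONVERGENCE THEOREMS

**4.1.** *Proof of Theorem* 2.2. The terminating case is in Lemma 3.1. If $(x_k)$ is bounded, its closed convex hull is a compact subset of $X$. Lemmas 3.2 and 3.3 then give $\varepsilon_k\to0$ and $v(x_k)\to\inf_Xv$, and (a) follows.

Suppose $(x_k)$ is unbounded. Choose a subsequence with $|x_{k'}|\to\infty$ and $x_{k'}/|x_{k'}|\to e$. Since $S_0$ is closed and convex, it contains $x_k+\tau e$ for every $k$ and every $\tau\ge0$. All $v_j$ and $g_i$ are bounded above on this ray, so
$$\nabla v_j(x_k)\cdot e\le0,\qquad\nabla g_i(x_k)\cdot e\le0.$$
As $t_k$ is a nonnegative combination of these gradients, $t_k\cdot e\le0$. Hence $(x_k\cdot e)$ is nondecreasing. It tends to infinity along $(k')$, and therefore along the whole sequence. This proves (b). ∎

**4.2.** *Proof of Theorem* 2.3. By (C), every $v_j$ is flat. So $E=\emptyset$ and $v(x)=v(Qx)$. By (3.1.3), $Qt_k\neq0$. Since $QS_0$ is bounded, the set of $\alpha\in A_k$ with $x_k-\alpha t_k\in S_0$ is compact. The minimum in Step 6 is therefore attained.

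Consider an infinite run. The gradients $\nabla v_j(x)=\nabla v_j(Qx)$ are bounded and uniformly continuous on $S_0$. By Lemma 3.2, $\varepsilon_k\to0$.

We claim that $\beta_k|s_k|^2\to0$. If not, (3.1.3) gives an index $j$, a number $c>0$ and a subsequence along which
$$\nabla v_j(Qx_k)\cdot(Qx_k-Qx_{k+1})\ge c,\qquad Qx_k\to z,\qquad Qx_{k+1}\to z'.$$
On the segment $[Qx_k,Qx_{k+1}]$, the values of $v$ lie between $v(x_{k+1})$ and $v(x_k)$. So $v$ is constant on $[z,z']$, and by (C) so is $v_j$. This contradicts $\nabla v_j(z)\cdot(z-z')\ge c$ and proves the claim.

Lemma 3.3 now gives $v(x_k)\to\min_Xv$, and Lemma 3.6 completes the proof. ∎

**4.3.** *Proof of Theorem* 2.5. By 4.1, $\varepsilon_k\to0$ and $v(x_k)\to\min_Xv=0$. Assertion (a) follows from Lemma 3.6.

For $p\in X^*$, let $Z(p)$ be the set of nonflat functions that vanish at $p$. Given a cluster point $p$, choose a neighborhood $U$ on which all other nonflat functions are negative. Take the subsequence and the cluster points $p',q$ given by Lemma 3.7. Then
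$$Z(p')\subset Z(p). \tag{4.3.1}$$

We may assume that the set of binding functions is constant along the subsequence. Since $\varepsilon_k\to0$, each of them vanishes at $p'$. They include some $v_j$, which is nonflat because $k\in E$. With (4.3.1), this proves (b).

To prove (c), suppose $\theta<1$, and choose the cluster point $p$ so that $Z(p)$ has as few elements as possible. Along the subsequence, the feasible points $x_k-\alpha_kt_k$ tend to
$$q'=p'+(q-p')/\theta.$$
Their values are at most $v(x_k)$, so $q'\in X^*$. The point $q$ lies strictly between $p'$ and $q'$. Any $\varphi\in Z(q)$ is convex and nonpositive on $[p',q']$ and vanishes at $q$, so it vanishes on the whole segment. Thus
$$Z(q)\subset Z(p'),\qquad\nabla\varphi(p')\cdot(q-p')=0\quad\forall\varphi\in Z(q). \tag{4.3.2}$$

By (3.5.1), $(W_k)$ is bounded, and hence so are the coefficients $\beta_k(\sigma_\varphi+\nu_\varphi)$ of the nonflat functions. Passing to a further subsequence in the formula for $h_k$ gives
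$$q-p'=-\sum_{\varphi\in Z(p')}b_\varphi P\nabla\varphi(p'),\qquad b_\varphi\ge0.$$
Take the inner product with the nonzero vector $q-p'\in L$. It follows that $\nabla\varphi(p')\cdot(q-p')<0$ for some $\varphi\in Z(p')$. By (4.3.1) and (4.3.2), $Z(q)$ is a proper subset of $Z(p)$. This contradicts the choice of $p$. ∎

## 5. EXAMPLES

We prove both parts of Theorem 2.6 with one construction. Let $\kappa\ge0$, write $x=(\xi,\eta,\zeta,\omega)$ and $H=1+\kappa\omega$, and define
$$v_1=\frac{\xi^2+5\eta^2}{100},\qquad v_2=\frac{\xi^2+8\eta^2+18(\zeta^2-H)}{100}.$$
Then $\min v=0$ and $X^*=\{\xi=\eta=0,\ \zeta^2\le H\}$. There are no constraints, so $t_k=s_k$.

Call a point *admissible* if
$$H\ge1,\qquad0<|\xi|\le\delta,\qquad\tfrac25\le|\eta/\xi|\le\tfrac12,\qquad|\zeta^2-H|\le\eta^2/24.$$
Here $\delta>0$ and $\kappa\ge0$ are sufficiently small constants.

**5.1.** *The step from an admissible point.* At such a point,
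$$v_2-v_1\ge\frac{9\eta^2}{400}>\frac{\eta^2}{80}\ge|\nabla v_1|^2.$$
If $1\in J_\varepsilon$, then $|y_\varepsilon|^2\le|\nabla v_1|^2<\varepsilon$, and $\varepsilon$ is halved. So Step 3 ends with $s=\nabla v_2$, whatever the incoming tolerance. With $b=\alpha/50$, the search line is
$$\bigl((1-b)\xi,\ (1-8b)\eta,\ (1-18b)\zeta,\ \omega+9\kappa b\bigr).$$
On this line, the equation $v_1=v_2$ reads
$$(1+\pi_1)(1-18b)^2-1+\tfrac16\pi_2(1-8b)^2-9\pi_3b=0,$$
where
$$\pi=(\pi_1,\pi_2,\pi_3)=H^{-1}(\zeta^2-H,\ \eta^2,\ \kappa^2).$$

For $\pi=0$, the number $1/9$ is a simple root. By the implicit function theorem it continues to a smooth root $b(\pi)$, which lies in $(1/10,1/8)$ when $\delta,\kappa$ are small. At this root the derivative of $v_1$ along the line is negative. The derivative of $100v_2$ is
$$648\zeta^2(18b-1)-2\xi^2(1-b)-128\eta^2(1-8b)-162\kappa^2,$$
which is positive for small $\delta,\kappa$. Hence $b(\pi)$ is the unique minimizer of $v$ on the line.

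The new point $x'$ satisfies
$$0<|\xi'|\le0.9|\xi|,\qquad\zeta'\zeta<0,\qquad\omega'\ge\omega+0.9\kappa,\qquad\zeta'^2-H'=-\eta'^2/6. \tag{5.1.1}$$
Its ratio $p=|\eta'/\xi'|$ equals $R(\pi)|\eta/\xi|$, where
$$R(\pi)=\frac{1-8b(\pi)}{1-b(\pi)},\qquad R(0)=\tfrac18.$$
For small $\delta,\kappa$ we therefore have $0<p\le1/15$.

**5.2.** *The following step.* At $x'$ we have $v_1=v_2$ and $\nabla v_1\cdot(\nabla v_2-\nabla v_1)>0$. So $y_\varepsilon=\nabla v_1\neq0$ for every $\varepsilon$. On the resulting search line, $v_2$ has the unique minimizer $x''$ given by
$$\xi''=\frac{160p^2}{1+200p^2}\,\xi',\qquad\eta''=\frac{-4}{1+200p^2}\,\eta',\qquad\zeta''=\zeta',\qquad\omega''=\omega'.$$
Since $p\le1/15$, we have $|\eta''|\ge2|\eta'|$. By (5.1.1), $|\zeta''^2-H''|\le\eta''^2/24$, and hence $v_2(x'')>v_1(x'')$. Thus $x''$ is also the unique minimizer of $v$ on the line, and it is the next iterate.

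Moreover, $0<|\xi''|\le0.9|\xi|$ and $|\eta''/\xi''|=1/(40p)$. So $x''$ meets every condition of admissibility, except possibly the bounds on the ratio.

**5.3.** *The induction.* Let $\ell_n$ and $\pi^{(n)}$ be the values of $\log(\sqrt5\,|\eta/\xi|)$ and $\pi$ at $x_{2n}$. The bounds on the ratio say precisely that $|\ell_n|\le\ell^*$, where $\ell^*=\log(\sqrt5/2)$.

Suppose $x_0,x_2,\dots,x_{2n}$ are admissible. By 5.1 and 5.2,
$$\ell_{i+1}=-\ell_i-e_i,\qquad e_i=\log\bigl(8R(\pi^{(i)})\bigr),\qquad0\le i\le n.$$
The first two components of $\pi^{(i)}$ have absolute value at most $0.81^i\delta^2$. The third is nonincreasing in $i$ and lies in $[0,\kappa^2]$. The function $\log(8R)$ is Lipschitz near $0$ and vanishes at $0$. Pairing consecutive terms in the alternating sum for $\ell_{n+1}$, we obtain
$$|\ell_{n+1}|\le|\ell_0|+|e_0|+\sum_{i=1}^n|e_i-e_{i-1}|\le|\ell_0|+C(\delta^2+\kappa^2),$$
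with an absolute constant $C$.

Choose $\delta,\kappa$ so that also $C(\delta^2+\kappa^2)\le\ell^*/2$. If $x_0$ is admissible and $|\ell_0|<\ell^*/2$, then every $x_{2n}$ is admissible, by induction. The set of these starting points has nonempty interior.

**5.4.** *Proof of Theorem* 2.6. For (a), take $\kappa=0$ and discard the variable $\omega$. Then $v$ is coercive on $\mathbb R^3$, the set $X^*$ is the segment joining the points $(0,0,\pm1)$, and $\rho=1$. Along the run, $\xi,\eta\to0$ and $\zeta^2\to1$, while $\zeta$ changes sign at every second iteration. The cluster points are exactly $(0,0,\pm1)$, and $\limsup|x_{k+1}-x_k|=2$.

For (b), take a small $\kappa>0$. By (5.1.1) and 5.2, $\omega$ never decreases and gains at least $0.9\kappa$ every two iterations. Hence $|x_k|\to\infty$, although $X^*\ne\emptyset$. ∎
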